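# Personalized Federated Learning: One Method That Is Optimal for Every Client and Every Block

Claude

*Autonomous unpublished manuscript*

## Abstract

Hanzely, Zhao and Kolar cast many convex personalized federated learning models as one problem with shared and local parameters. Their variance-reduced method can be tuned to use the optimal number of stochastic gradients for either group of parameters, and they left open whether one method can do so for both. We answer this question affirmatively and prove more. A single algorithm attains, up to absolute constants, the minimax number of communication rounds, of uploads by each client, and of stochastic gradients that each client computes for each group of parameters. Clients may differ arbitrarily in sample size and smoothness. We prove matching lower bounds for zero-respecting algorithms, including the exact order in the accuracy for well-conditioned clients. The communication lower bounds assume that no client holds more than half of the total smoothness.

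## 1 Introduction

In federated learning (FL), many clients train a model while their data stay on their own devices (McMahan et al., 2017). When these data differ, it is natural to share some parameters and keep others personal. Hanzely, Zhao and Kolar (2023), henceforth HZK, showed that many such models have the form

$$
\min_{w,\beta}\ F(w,\beta)=\frac1M\sum_{m=1}^M f_m(w,\beta_m),\qquad f_m=\frac1n\sum_{i=1}^n f_{m,i}. \tag{1}
$$

They take $F$ to be $\mu$-strongly convex and each $f_{m,i}$ to be convex. The function $f_m$ is $L^w$-smooth in $w$ and $ML^\beta$-smooth in $\beta_m$. Its components have the constants $\mathcal L^w$ and $M\mathcal L^\beta$.

HZK give two accelerated methods. ACD-PFL uses the optimal number of rounds but needs full local gradients. ASVRCD-PFL (their Theorem 8) uses stochastic gradients and matches their lower bound for $\nabla_w$ or for $\nabla_\beta$, depending on its tuning. It is not optimal in rounds. HZK pose the simultaneous attainment of the two gradient bounds as an open problem, and list non-uniform client sampling as a further one. We address both.

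### 1.1 Contributions

For a relative accuracy $\epsilon\in(0,1/4]$, all our bounds are values of the function

$$
\Psi(\kappa)=1+\frac{\log(1/\epsilon)}{\log(1+\kappa^{-1/2})}. \tag{2}
$$

Its order is $\sqrt\kappa\log(1/\epsilon)$ for $\kappa\ge1$, and $1+\log(1/\epsilon)/\log(2/\kappa)$ for $\kappa<1$.

**Simultaneous optimality.** Our method, Multi-Anchor Variance Reduction for Personalized FL (MAVR-PFL), solves (1) in $O(\Psi(L^w/\mu))$ rounds. In the same run, each client uses

$$
O\Big(\Psi\Big(\frac{L^w}{M\mu}\Big)\Big)\text{ uploads},\quad
O\Big(n\Psi\Big(\frac{\mathcal L^w}{nM\mu}\Big)\Big)\text{ calls to }\nabla_w,\quad
O\Big(n\Psi\Big(\frac{\mathcal L^\beta}{n\mu}\Big)\Big)\text{ calls to }\nabla_\beta .
$$

Table 1 compares these costs with earlier methods.

**A separate guarantee for each client.** Theorem 2 allows every client its own sample size and smoothness constants. A client's uploads and gradient calls do not depend on the smoothness of any other client. The theorem also covers several levels of parameter sharing.

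**Matching lower bounds.** Theorem 1 shows that each of these costs is necessary. In particular, the familiar term $n\log(1/\epsilon)$ is not optimal for a well-conditioned client. That client can do better even when all the others are ill-conditioned.

| Method | Rounds | Uploads | # $\nabla_w$ | # $\nabla_\beta$ |
|---|---|---|---|---|
| ACD-PFL | $\sqrt{L^w/\mu}$ | $\sqrt{L^w/\mu}$ | $n\sqrt{L^w/\mu}$ | $n\sqrt{L^\beta/\mu}$ |
| BAM (Kovalev et al., 2022) | $\sqrt{L^w/\mu}$ | $\sqrt{L^w/\mu}$ | $n\sqrt{L^w/\mu}$ | $n\sqrt{(L^w+L^\beta)/\mu}$ |
| ASVRCD-PFL, tuned for $w$ | $W$ | $W$ | $W$ | $(1+\mathcal L^\beta/\mathcal L^w)W$ |
| ASVRCD-PFL, tuned for $\beta$ | $V'$ | $V'$ | $V'$ | $V$ |
| **MAVR-PFL** | $\sqrt{L^w/\mu}$ | $1+\sqrt{L^w/(M\mu)}$ | $n+\sqrt{n\mathcal L^w/(M\mu)}$ | $V$ |

*Table 1: Upper bounds for (1), without constants and the factor $\log(1/\epsilon)$. The last three columns are per client. Here $W=n+\sqrt{n\mathcal L^w/\mu}$, $V=n+\sqrt{n\mathcal L^\beta/\mu}$ and $V'=(1+\mathcal L^w/\mathcal L^\beta)V$.*

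**Closest earlier work.** Several parts of this picture were known separately.

- Kovalev et al. (2022) treat two blocks deterministically, using full gradients. Ivanova et al. (2022) separate the oracle costs of two summands.
- Shen et al. (2016) combine block sampling with accelerated variance reduction, using one snapshot for all blocks.
- For one block, Wang and Zhang (2022) obtain $O\big((M+\sum_m\sqrt{L_m/\mu})\log(1/\epsilon)\big)$ gradient calls for $M$ functions with smoothness constants $L_m$.
- Hannah et al. (2018) found the order $n\Psi(\mathcal L/(n\mu))$ for a well-conditioned finite sum on one machine.
- Without personalization, Hendrikx et al. (2021) study rounds and local computation together. The gain of $\sqrt M$ in gradient calls is known there from minibatch Katyusha (Allen-Zhu, 2018) and from Liu et al. (2024).
- Also without personalization, Maranjyan et al. (2022) let easier clients compute less, and Condat et al. (2023) obtain accelerated communication under partial participation.

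To our knowledge, no earlier method attains the last row of Table 1, or the client-wise bounds of Theorem 2.

### 1.2 Assumptions and Notations

**Block structure.** We study a slight generalization of (1) in which shared and local parameters are treated alike. The variable $x=(x_b)$ is split into blocks. Client $m$ depends on a set $\mathcal B_m$ of at most $s$ blocks, and $\mathcal M_b$ is the set of clients that depend on block $b$. The problem is

$$
\min_x\ F(x)=\sum_{m=1}^M\phi_m(x),\qquad \phi_m=\frac1{n_m}\sum_{i=1}^{n_m}\phi_{m,i}. \tag{3}
$$

A block is *shared* if $|\mathcal M_b|\ge2$, and *private* otherwise. When client $m$ uses a vector, we mean its restriction to $\mathcal B_m$. An *$\epsilon$-solution* is a random point $\hat x$ with $\mathbb EF(\hat x)-F^*\le\epsilon\,(F(x^0)-F^*)$.

**Smoothness.** Write $D_\phi(u,q)=\phi(u)-\phi(q)-\langle\nabla\phi(q),u-q\rangle$ and $D_m=D_{\phi_m}$. A convex function is *$\ell$-smooth in block $b$* if $D_\phi(q+e,q)\le\frac\ell2\|e\|^2$ for all $q$ and all $e$ supported on block $b$.

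**Assumption 1.** $F$ has a minimizer $x^*$, and $F(x)-F^*\ge\frac12\sum_b\mu_b\|x_b-x_b^*\|^2$ for all $x$, where each $\mu_b>0$.

**Assumption 2.** Each $\phi_{m,i}$ is convex and differentiable. For $b\in\mathcal B_m$, it is $\mathcal L_{m,b}$-smooth in block $b$, and $\phi_m$ is $L_{m,b}$-smooth in block $b$. These constants are positive.

Assumption 1 is weaker than strong convexity. Since $D_m$ is the mean of the nonnegative terms $D_{\phi_{m,i}}$, we may and do assume $L_{m,b}\le\mathcal L_{m,b}\le n_mL_{m,b}$.

**Condition numbers.** Define

$$
\hat\kappa_{m,b}=\frac{\mathcal L_{m,b}}{n_m\mu_b}\ \le\ \kappa_{m,b}=\frac{L_{m,b}}{\mu_b}\ \le\ \kappa_b=\sum_{m'\in\mathcal M_b}\kappa_{m',b}.
$$

The assumptions force $\kappa_b\ge1$, but the first two numbers can be arbitrarily small. The function $\Psi$ is increasing, and concavity of the logarithm gives

$$
\Psi(c\kappa)\le\sqrt c\,\Psi(\kappa)\qquad(c\ge1). \tag{4}
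$$

Section 2 computes these condition numbers for several objectives. Section 3 presents the lower bounds, the method and its analysis. Section 4 concludes, and the Appendix contains the remaining proofs.

## 2 Personalized FL objectives

### 2.1 The Unified Objective

Problem (1) is (3) with $\phi_m=f_m/M$, $\mathcal B_m=\{w,\beta_m\}$, $s=2$ and $\mu_b=\mu$. Therefore

$$
\kappa_w=\frac{L^w}\mu,\qquad \kappa_{m,w}=\frac{L^w}{M\mu},\qquad \hat\kappa_{m,w}=\frac{\mathcal L^w}{nM\mu},\qquad \hat\kappa_{m,\beta_m}=\frac{\mathcal L^\beta}{n\mu}. \tag{5}
$$

This covers the strongly convex multi-task, adaptive, weight-sharing and residual models that HZK reduce to (1). Adding a block for each group of clients gives $s=3$.

### 2.2 The Mixture Objective with a Large Penalty

Let $f_m=f'_m(\beta_m)+\frac\lambda2\|w-\beta_m\|^2$. Suppose $f_m'$ is $\mu'$-strongly convex and $L'$-smooth, with convex $\mathcal L'$-smooth components and $\mathcal L'\le nL'$. The regime $\lambda>L'$ is the one case in which HZK do not recover the best known rate.

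Substitute $\beta_m=w+\delta_m$. Since $\lambda\ge\mu'$,

$$
\mu'\|w+\delta\|^2+\lambda\|\delta\|^2\ge\tfrac{\mu'}3\|w\|^2+\tfrac\lambda2\|\delta\|^2 .
$$

So Assumption 1 holds with $\mu_w=\mu'/3$ and $\mu_{\delta_m}=\lambda/(2M)$. This gives $\kappa_w=3L'/\mu'$, $\hat\kappa_{m,w}=3\mathcal L'/(nM\mu')$ and $\hat\kappa_{m,\delta_m}\le4$.

Theorem 2 then yields $O(\sqrt{L'/\mu'}\log(1/\epsilon))$ rounds, the optimal order found by Hanzely et al. (2020). Each client makes $O\big((n+\sqrt{n\mathcal L'/(M\mu')})\log(1/\epsilon)\big)$ gradient calls.

## 3 Minimax Optimal Methods

### 3.1 Lower Complexity Bounds

**Oracle.** A *call* by client $m$ on block $b$ returns $\nabla_b\phi_{m,i}$ at one point, for an index $i$ of the client's choice. In a *round* on a shared block, any subset of its clients sends vectors of that block to the server, which then broadcasts one such vector. Each vector sent by a client is one *upload*.

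We consider *zero-respecting* algorithms, a notion of Carmon et al. (2020). The algorithm starts at $x^0=0$. A party *knows* a coordinate once that coordinate is nonzero in a gradient it has computed or a message it has received. Query points and messages must be supported on the coordinates known to the party that forms them. The same holds for the output, whose shared blocks are formed by the server and whose private blocks are formed by their owners.

All choices may be adaptive and random. When started at zero, the span-restricted algorithms of HZK and our own method are zero-respecting.

**Theorem 1.** *Fix the block structure, the sample sizes, and constants with $L_{m,b}\le\mathcal L_{m,b}\le n_mL_{m,b}$ and $\kappa_b\ge2$ throughout. Suppose a zero-respecting algorithm returns an $\epsilon$-solution on every instance with these constants, in every dimension. For each block $b$ and each $m\in\mathcal M_b$, each of the following holds in expectation on some strongly convex quadratic instance.*

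*(a) Client $m$ makes at least $n_m\Psi(\hat\kappa_{m,b})/40$ calls on block $b$.*

*(b) If $\kappa_{m,b}\le\kappa_b/2$, client $m$ makes at least $\Psi(\kappa_{m,b})/40$ uploads on block $b$.*

*(c) If $\kappa_{m',b}\le\kappa_b/2$ for all $m'\in\mathcal M_b$, there are at least $\Psi(\kappa_b)/40$ rounds on block $b$.*

The proof is in Appendix A.5. It adapts standard constructions: the chain of Nesterov (2018), one chain per component (Lan and Zhou, 2018; Wang and Zhang, 2022), and a chain split between two parties (Arjevani and Shamir, 2015).

### 3.2 Multi-Anchor Variance Reduction for PFL

ASVRCD-PFL has one snapshot point. Every refresh of that point costs a full gradient in both blocks, so no single refresh rate suits both. We give each client two reference points, or *anchors*, for each of its blocks, and refresh each anchor at its own rate.

We use three known devices:

- the SVRG estimator (Johnson and Zhang, 2013) with Katyusha's pull towards an averaged snapshot (Allen-Zhu, 2018);
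- block sampling proportional to the square root of the smoothness (Allen-Zhu et al., 2016; Nesterov and Stich, 2017);
- stored gradients with an unbiased correction (Defazio et al., 2014; Li et al., 2020).

Different anchors make the clients query different points, as the components do in Lan and Zhou (2018) and Zhou et al. (2019). Two further ingredients make this work here. First, the weights are chosen so that all the clients' trajectories have exactly the same weighted mean (Lemma 4). Second, a weak pull towards past outputs pays for anchors that stay fixed over many epochs.

**Frequencies.** Let $\alpha(N)=N4^{-1/N}$, which is increasing. Let $N(\kappa)$ be the smallest number in $\{2^j:j\in\mathbb Z\}$ that satisfies

$$
N\alpha(N)\ge900\,s\kappa. \tag{6}
$$

Set

$$
S_{m,b}=N(\hat\kappa_{m,b})\ \le\ U_{m,b}=N(\kappa_{m,b})\ \le\ R_b=N(\kappa_b),
$$

$$
B_{m,b}=\Big\lceil \frac{n_mS_{m,b}}{U_{m,b}}\Big\rceil,\qquad \eta_b=\frac{36}{\mu_bR_b^2},\qquad K=2\max_bR_b .
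$$

Since $\kappa_b\ge1$, we have $R_b\ge32$ and $K\ge64$. The method runs in epochs of $K$ *ticks*.

**Anchors.** For each $b\in\mathcal B_m$, client $m$ keeps a *snapshot anchor* $v^S_{m,b}$ of frequency $S_{m,b}$ and a *message anchor* $v^U_{m,b}$ of frequency $U_{m,b}$. Each anchor has coordinates in all the blocks of $\mathcal B_m$.

An anchor $a$ of frequency $N_a$ has period $P_a=K/N_a$. It is refreshed at tick $k$ of epoch $t$ when $P_a$ divides $tK+k$. If $k=0$, its new value is $x^t$. Otherwise its new value is the mean of the client's iterates $y_m^{k-P_a},\dots,y_m^{k-1}$. We write $v_a^k$ for its value after any refresh at tick $k$.

An anchor is *fast* if $N_a\ge1$, and *slow* otherwise. Let $\mathcal F_m$ be the set of fast anchors of client $m$. As $|\mathcal F_m|\le2s$ and $N_a\le K/2$,

$$
\tau_m:=1-\frac7K-\sum_{a\in\mathcal F_m}\frac{N_a}{2sK}>0 .
$$

**Estimator.** Each evaluation of the following estimator uses fresh, independent, uniform indices $i_1,\dots,i_B$, where $B=B_{m,b}$:

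$$
\mathcal G_{m,b}(u)=\nabla_b\phi_m(v^S_{m,b})+\frac1B\sum_{l=1}^B\big(\nabla_b\phi_{m,i_l}(u)-\nabla_b\phi_{m,i_l}(v^S_{m,b})\big).
$$

---

**Algorithm 1: MAVR-PFL.** The input is $x^0$. Set $\tilde x^0=x^0$. The owner of a private block acts as the server for that block.

For each epoch $t=0,1,\dots$, set $z^0=x^t$ and $y_m^0=x^t$ for all $m$. For $k=0,\dots,K-1$, do the following.

1. Refresh the anchors that are due. For each new $v^S_{m,b}$, compute $\nabla_b\phi_m(v^S_{m,b})$. Then, for each new $v^U_{m,b}$, draw $h_{m,b}=\mathcal G_{m,b}(v^U_{m,b})$ and upload it. The server stores the latest $h_{m,b}$.

2. Each client forms
$$
q_m^k=\frac6Kz^k+\frac1K\tilde x^t+\sum_{a\in\mathcal F_m}\frac{N_a}{2sK}v_a^k+\tau_my_m^k. \tag{7}
$$

3. Draw a public uniform $\upsilon\in[0,1]$ and set $\xi_b^k=\mathbf 1\{\upsilon\le R_b/K\}$. Independently, draw $\zeta_{m,b}\sim\mathrm{Bernoulli}(U_{m,b}/R_b)$ for all pairs $(m,b)$.

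4. If $\xi_b^k=1$, each client with $\zeta_{m,b}=1$ uploads $\hat g_{m,b}=\mathcal G_{m,b}(q_m^k)$, and the server broadcasts
$$
g_b^k=\sum_{m\in\mathcal M_b}\Big(h_{m,b}+\zeta_{m,b}\frac{R_b}{U_{m,b}}(\hat g_{m,b}-h_{m,b})\Big).
$$

5. For every block $b$ and every $m\in\mathcal M_b$, set
$$
z_b^{k+1}=z_b^k-\frac6{\mu_bR_b}\xi_b^kg_b^k,\qquad y_{m,b}^{k+1}=q_{m,b}^k-\eta_b\xi_b^kg_b^k .
$$

At the end of the epoch, set

$$
x_b^{t+1}=\frac19\Big(2x_b^t+\tilde x_b^t+\sum_{k=0}^{K-1}\Big(\frac6Kz_b^k-\eta_b\xi_b^kg_b^k\Big)\Big),\qquad \tilde x^{t+1}=\frac34x^{t+1}+\frac14\tilde x^t. \tag{8}
$$

---

The server and every client in $\mathcal M_b$ can compute (8) from the broadcasts. Each client stores $O(s)$ vectors, whatever its sample size.

**Theorem 2.** *Under Assumptions 1 and 2, MAVR-PFL satisfies*

$$
\mathbb EF(x^t)-F^*\le2^{-t}\big(F(x^0)-F^*\big)\qquad\text{for all }t\ge0.
$$

*It therefore returns an $\epsilon$-solution after $T=\lceil\log_2(1/\epsilon)\rceil$ epochs. In that run, for all blocks $b$ and all $m\in\mathcal M_b$ simultaneously, the expected numbers are:*

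- *$O(\Psi(s\kappa_b))$ rounds on block $b$;*
- *$O(\Psi(s\kappa_{m,b}))$ uploads by client $m$ on block $b$;*
- *$O(n_m\Psi(s\hat\kappa_{m,b}))$ calls by client $m$ on block $b$.*

*The hidden constants are absolute, and private blocks need no communication.*

By (4), these bounds are within $O(\sqrt s)$ of those in Theorem 1. They are thus optimal for bounded $s$, and in particular for $s=2$.

**Corollary 1.** *Consider (1) under the assumptions of Section 1.*

*(i) MAVR-PFL attains the four bounds stated in Section 1.1. Each is optimal among zero-respecting algorithms if $M\ge2$ and $\min\{L^w,L^\beta\}\ge2\mu$.*

*(ii) Suppose that all devices must use the same component index in each call, as in the oracle of HZK. Then $O(\Psi(L^w/\mu))$ rounds, $O(n\Psi(\mathcal L^w/(n\mu)))$ calls to $\nabla_w$ and $O(n\Psi(\mathcal L^\beta/(n\mu)))$ calls to $\nabla_\beta$ suffice in one run.*

*Proof.* Part (i) follows from (5) and Theorems 1 and 2.

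For (ii), apply Theorem 2 to the single function $F=\frac1n\sum_iF_i$, where $F_i=\frac1M\sum_mf_{m,i}$, with the two blocks $w$ and $\beta$. In these blocks $F$ has smoothness constants $L^w,L^\beta$, and $F_i$ has $\mathcal L^w,\mathcal L^\beta$. Device $m$ stores the $w$-part and the $\beta_m$-part of every vector. Communication is needed only to average gradients in block $w$. This happens at the ticks that Theorem 2 counts as rounds on that block. ∎

Part (ii) settles the open problem of HZK in their own oracle model. The $\nabla_w$ count in (i) can lie below their lower bound $\Omega(n+\sqrt{n\mathcal L^w/\mu}\log(1/\epsilon))$ because our clients sample indices independently.

**Partial participation.** The upload times do not depend on the data and can be drawn in advance. A client may stay offline between its uploads. On returning, and once at the end, it fetches the missed broadcasts and replays its own updates. For example, if $L^w/\mu\le M^{0.9}$ and $\epsilon\ge M^{-10}$, each client uploads $O(1)$ times in expectation during the whole run.

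### 3.3 Proof of Theorem 2

We use four lemmas, proved in Appendices A.1–A.4. In the analysis, $\hat g_{m,b}$ and $g_b^k$ are defined at every tick, even when the algorithm does not need to compute them. The iterates take finitely many values, so all expectations are finite.

Put $x^t=x^0$ for $t<0$ and $\rho_j=\frac34 4^{-j}$. Then $\sum_{j\ge0}\rho_j=1$ and $\tilde x^t=\sum_{j\ge0}\rho_jx^{t-j}$.

**Lemma 1.** *Let $\phi$ be convex and differentiable, depend on at most $s$ blocks, and be $\ell_b$-smooth in each block $b$. Then*

$$
\|\nabla_b\phi(u)-\nabla_b\phi(q)\|^2\le2\ell_bD_\phi(u,q),\qquad D_\phi(q+e,q)\le\frac s2\sum_b\ell_b\|e_b\|^2 .
$$

The next lemma charges the noise of a client on a block to the two corresponding anchors.

**Lemma 2.** *At every tick, and for every pair $(m,b)$,*

$$
\frac{36}{\mu_bU_{m,b}}\mathbb E\|\hat g_{m,b}-h_{m,b}\|^2\le\frac1{2s}\mathbb E\Big[\alpha(S_{m,b})D_m(v^S_{m,b},q_m^k)+\alpha(U_{m,b})D_m(v^U_{m,b},q_m^k)\Big].
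$$

Fix an epoch $t$. Let $Z^k=\frac12\sum_b\mu_b\|z_b^k-x_b^*\|^2$. For a function $\psi$ of the variables of client $m$, let

$$
\Lambda_m^k(\psi)=\psi(y_m^{k+1})-\tau_m\psi(y_m^k)-\sum_{a\in\mathcal F_m}\frac{N_a}{2sK}\psi(v_a^k).
$$

**Lemma 3.** *For $0\le k<K$,*

$$
\mathbb E\Big[\sum_m\Lambda_m^k(\phi_m)+Z^{k+1}-Z^k\Big]\le\frac6KF^*+\frac1K\sum_{j\ge0}\rho_j\mathbb EF(x^{t-j}).
$$

The last lemma passes from the different trajectories of the clients to their common output.

**Lemma 4.** *For every client $m$, every convex $\psi$ and every realization,*

$$
\sum_{k=0}^{K-1}\Lambda_m^k(\psi)\ge9\psi(x^{t+1})-2\psi(x^t).
$$

**Convergence.** Write $\Delta_t=\mathbb EF(x^t)-F^*$. Sum Lemma 3 over $k$ and apply Lemma 4 to each $\phi_m$. We have $Z^K\ge0$, and Assumption 1 gives $\mathbb EZ^0\le\Delta_t$. Hence

$$
9\Delta_{t+1}\le3\Delta_t+\sum_{j\ge0}\rho_j\Delta_{t-j}.
$$

Suppose $\Delta_r\le2^{-r}\Delta_0$ for all $r\le t$, which is trivial for $r\le0$. Since $\sum_j\rho_j2^j=3/2$, the right side is at most $\frac92\,2^{-t}\Delta_0$. Thus $\Delta_{t+1}\le2^{-t-1}\Delta_0$, and the rate follows by induction.

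**Size of the frequencies.** Let $\ell=\log_2(1+(s\kappa)^{-1/2})$ and $N'=44/\ell$. The inequality $\sinh u\ge u$ gives $(s\kappa)^{-1/2}=2^\ell-1\ge2^{\ell/2}\ell\ln2$. Therefore

$$
\sqrt{N'\alpha(N')}=\frac{44}\ell2^{-\ell/44}\ge\frac{44}\ell2^{-\ell/2}\ge44\ln2\,\sqrt{s\kappa}\ge30\sqrt{s\kappa}.
$$

So $N'$ satisfies (6), and $N(\kappa)\le2N'$. As $T\le2\log_2(1/\epsilon)$,

$$
1+TN(\kappa)\le176\,\Psi(s\kappa). \tag{9}
$$

**Counting.** Fix $(m,b)$ and drop these subscripts. An anchor of frequency $N$ is refreshed $\lceil TN\rceil\le1+TN$ times.

*Rounds.* A round on block $b$ occurs only if $\xi_b^k=1$ or a message anchor for that block is refreshed. The first event occurs $TR_b$ times in expectation. The second occurs only at ticks divisible by $K/R_b$. Steps 1 and 4 can share a round, so the expected total is at most $2TR_b$.

*Uploads.* Step 1 produces at most $1+TU$ uploads. Step 4 produces $TK\cdot\frac{R_b}K\cdot\frac U{R_b}=TU$ in expectation. The total is at most $1+2TU$.

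*Calls.* Each snapshot costs $n$ calls and each estimator costs $2B$. We have $B\le n$ and $BU\le nS+U$.

We also have $U\le2nS$. To see this, let $n'\in[n,2n)$ be a power of two. Since $\kappa\le n\hat\kappa$,

$$
n'S\,\alpha(n'S)\ge n\,S\alpha(S)\ge900\,sn\hat\kappa\ge900\,s\kappa,
$$

so $U\le n'S$. The expected number of calls is therefore at most

$$
n(1+TS)+2B(1+2TU)\le3n+13\,TnS .
$$

The three bounds of Theorem 2 now follow from (9). ∎

## 4 Conclusions and Directions for Future Research

Under the conditions of Theorem 1, the rounds, uploads and gradient calls needed for (1) do not trade off against each other. One method attains all their minimax orders, for each client separately. The following questions remain.

**Other resources.** A client still downloads one vector per round. We have not minimized downloads, vector arithmetic or wall-clock time. The constants are not optimized, and we report no experiments.

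**Scope of the lower bounds.** Theorem 1 concerns zero-respecting algorithms. Its communication bounds also exclude a client that holds more than half of the smoothness of a block. Our upper bounds hold in that case but may not be tight.

**Many blocks per client.** For unbounded $s$, a factor $\sqrt s$ separates our upper and lower bounds.

## A Technical Proofs

Throughout, $\mathbb E_k$ denotes expectation conditional on everything up to and including Step 2 of the current tick.

### A.1 Proof of Lemma 1

The function $\psi=D_\phi(\cdot,q)$ is nonnegative and $\ell_b$-smooth in block $b$. A gradient step of size $1/\ell_b$ in that block, taken from $u$, gives

$$
0\le\psi(u)-\frac{\|\nabla_b\psi(u)\|^2}{2\ell_b}.
$$

This is the first claim.

Let $s'\le s$ be the number of blocks of $\phi$. The point $q+e$ is the mean of the $s'$ points obtained from $q$ by adding $s'e_b$ to a single block. Convexity gives

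$$
\psi(q+e)\le\frac1{s'}\sum_b\frac{\ell_b}2\|s'e_b\|^2\le\frac s2\sum_b\ell_b\|e_b\|^2. \qquad ∎
$$

### A.2 Proof of Lemma 2

Drop the subscripts $m,b$, and write $q=q_m^k$, $D^S=D_m(v^S,q)$ and $D^U=D_m(v^U,q)$.

The estimator $\hat g$ is conditionally unbiased. By Lemma 1 applied to each component, its conditional variance is at most

$$
\frac1{Bn}\sum_i\|\nabla_b\phi_i(q)-\nabla_b\phi_i(v^S)\|^2\le\frac{2\mathcal L}BD^S .
$$

Split $\nabla_b\phi(q)-h$ at $\nabla_b\phi(v^U)$ and apply Lemma 1 to $\phi$. This gives

$$
\mathbb E_k\|\hat g-h\|^2\le\frac{2\mathcal L}BD^S+4LD^U+2\|h-\nabla_b\phi(v^U)\|^2. \tag{10}
$$

The frequencies $S\le U$ are powers of two, so every refresh of $v^S$ is accompanied by a refresh of $v^U$ and $h$. Hence neither anchor has changed since $h$ was drawn. Conditioning on the history just before that draw gives

$$
\mathbb E\|h-\nabla_b\phi(v^U)\|^2\le\frac1B\,\mathbb E\Big[\frac1n\sum_i\|\nabla_b\phi_i(v^U)-\nabla_b\phi_i(v^S)\|^2\Big]\le\frac{4\mathcal L}B\,\mathbb E[D^U+D^S].
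$$

The last step splits each difference at $\nabla_b\phi_i(q)$ and uses Lemma 1. It holds for every realization, so the dependence of $q$ on $h$ is harmless. Substituting into (10),

$$
\mathbb E\|\hat g-h\|^2\le\frac{10\mathcal L}B\,\mathbb ED^S+\Big(4L+\frac{8\mathcal L}B\Big)\mathbb ED^U .
$$

From $BU\ge nS$ and (6),

$$
\frac{\mathcal L}{\mu_bUB}\le\frac{\hat\kappa}S\le\frac{\alpha(S)}{900s}\le\frac{\alpha(U)}{900s},\qquad \frac L{\mu_bU}=\frac\kappa U\le\frac{\alpha(U)}{900s}.
$$

The left side of the lemma is therefore at most

$$
\frac{36}{900s}\,\mathbb E\big[10\,\alpha(S)D^S+12\,\alpha(U)D^U\big].
$$

Since $36\cdot12/900<1/2$, the claim follows. ∎

### A.3 Proof of Lemma 3

Put $G_b=\sum_{m\in\mathcal M_b}\nabla_b\phi_m(q_m^k)$ and $p_b=R_b/K$. Conditionally on the past, the summands of $g_b^k$ are independent of each other and of $\xi_b^k$. Thus $\mathbb E_kg_b^k=G_b$, and

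$$
\mathbb E_k\|g_b^k\|^2-\|G_b\|^2\le\sum_{m\in\mathcal M_b}\frac{R_b}{U_{m,b}}\mathbb E_k\|\hat g_{m,b}-h_{m,b}\|^2. \tag{11}
$$

By (6), $s\eta_b\sum_{m\in\mathcal M_b}L_{m,b}=36s\kappa_b/R_b^2\le1$. All clients of block $b$ take the same step in that block. The second part of Lemma 1 therefore gives

$$
\mathbb E_k\sum_m\phi_m(y_m^{k+1})\le\sum_m\phi_m(q_m^k)+\sum_bp_b\eta_b\Big(\frac12\mathbb E_k\|g_b^k\|^2-\|G_b\|^2\Big). \tag{12}
$$

Expanding the square in $Z^{k+1}$ gives

$$
\mathbb E_kZ^{k+1}-Z^k=-\frac6K\sum_b\langle G_b,z_b^k-x_b^*\rangle+\frac12\sum_bp_b\eta_b\,\mathbb E_k\|g_b^k\|^2. \tag{13}
$$

Next, apply the affine function

$$
u\mapsto\phi_m(q_m^k)+\langle\nabla\phi_m(q_m^k),u-q_m^k\rangle=\phi_m(u)-D_m(u,q_m^k)
$$

to the convex combination (7), with $\tilde x^t=\sum_j\rho_jx^{t-j}$. Discarding the nonnegative divergences at $x^*$ and $y_m^k$, we obtain

$$
\begin{aligned}
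\phi_m(q_m^k)\le{}&\frac6K\Big(\phi_m(x^*)+\langle\nabla\phi_m(q_m^k),z^k-x^*\rangle\Big)+\frac1K\sum_j\rho_j\phi_m(x^{t-j})\\
&+\tau_m\phi_m(y_m^k)+\sum_{a\in\mathcal F_m}\frac{N_a}{2sK}\phi_m(v_a^k)-\mathcal D_m,
\end{aligned}\tag{14}
$$

where

$$
\mathcal D_m=\frac1K\sum_j\rho_jD_m(x^{t-j},q_m^k)+\sum_{a\in\mathcal F_m}\frac{N_a}{2sK}D_m(v_a^k,q_m^k).
$$

Add (12), (13) and the sum of (14) over $m$. The inner products cancel. Using (11) and $p_b\eta_b=36/(\mu_bR_bK)$,

$$
\begin{aligned}
\mathbb E_k\Big[\sum_m\Lambda_m^k(\phi_m)+Z^{k+1}-Z^k\Big]\le{}&\frac6KF^*+\frac1K\sum_j\rho_jF(x^{t-j})\\
&+\sum_m\Big(\sum_{b\in\mathcal B_m}\frac{36\,\mathbb E_k\|\hat g_{m,b}-h_{m,b}\|^2}{\mu_bU_{m,b}K}-\mathcal D_m\Big).
\end{aligned}\tag{15}
$$

It remains to bound $\mathcal D_m$ from below. A fast anchor has $N_a\ge\alpha(N_a)$. A slow anchor equals $x^{t-j}$ for some $0\le j\le1/N_a-1$, and for that $j$,

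$$
\rho_j\ge3\cdot4^{-1/N_a}\ge\alpha(N_a).
$$

There are at most $2s$ slow anchors, so each can be assigned a share $1/(2s)$ of its term in the first sum of $\mathcal D_m$. Hence

$$
\mathcal D_m\ge\frac1{2sK}\sum_a\alpha(N_a)D_m(v_a^k,q_m^k),
$$

where the sum runs over all anchors of client $m$. By Lemma 2, the last line of (15) has nonpositive expectation. ∎

### A.4 Proof of Lemma 4

Drop the subscript $m$. A fast anchor equals $x^t$ during its first period of the epoch. During each later period, it equals the mean of the iterates $y^k$ of the preceding period. Jensen's inequality gives

$$
\frac{N_a}K\sum_{k=0}^{K-1}\psi(v_a^k)\le\psi(x^t)+\frac{N_a}K\sum_{k=0}^{K-P_a-1}\psi(y^k).
$$

Insert this into the definition of $\Lambda^k$, and use $y^0=x^t$ and the value of $\tau$. The result is

$$
\sum_{k=0}^{K-1}\Lambda^k(\psi)\ge\Gamma(\psi)-2\psi(x^t), \tag{16}
$$

where

$$
\Gamma(\psi)=\psi(y^K)+\frac7K\sum_{k=0}^{K-1}\psi(y^k)+\sum_{a\in\mathcal F}\frac{N_a}{2sK}\sum_{k=K-P_a}^{K-1}\psi(y^k)+\Big(1-\frac{|\mathcal F|}{2s}\Big)\psi(x^t).
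$$

The weights in $\Gamma$ are nonnegative. Their sum is $1+7+\frac{|\mathcal F|}{2s}+1-\frac{|\mathcal F|}{2s}=9$.

For affine $\psi$, (16) is an equality. Apply it, coordinate by coordinate, to the identity map. By (7) and Step 5, block $b$ of $\Lambda^k(\mathrm{id})$ equals

$$
\frac6Kz_b^k+\frac1K\tilde x_b^t-\eta_b\xi_b^kg_b^k,
$$

which does not depend on the client. Comparing with (8) gives $\Gamma(\mathrm{id})=9x^{t+1}$. Jensen's inequality now yields $\Gamma(\psi)\ge9\psi(x^{t+1})$, and (16) completes the proof. ∎

### A.5 Proof of Theorem 1

**The chain.** Given $\gamma>0$, let $\omega\in(0,1)$ solve $\gamma(1-\omega)^2=\omega$. Choose $d\ge2$ with $\omega^{2d}\le\epsilon$. For $u\in\mathbb R^d$, define the *links*

$$
C_0(u)=-\frac{\omega u_1}{1-\omega},\qquad C_j(u)=\frac\gamma2(u_j-u_{j+1})^2\quad(1\le j<d),\qquad C_d(u)=\frac{\gamma(1-\omega)}2u_d^2 .
$$

Let $C=\sum_{j=0}^dC_j$ and $E(u)=C(u)+\frac12\|u\|^2$. The even links have a convex $2\gamma$-smooth sum, and so do the odd links. Thus $C$ is $4\gamma$-smooth.

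Substitution shows that $u_j^*=\omega^j$ satisfies $\nabla E(u^*)=0$. Let $k(u)$ be the index of the last nonzero coordinate of $u$, with $k(0)=0$. If $k=k(u)<d$, keep only the terms of the quadratic form $2(E(u)-E^*)$ that involve no coordinate up to $k$. This gives

$$
2(E(u)-E^*)\ge\sum_{j=k+1}^d\omega^{2j}+\gamma(1-\omega)^2\sum_{j=k+1}^{d-1}\omega^{2j}+\gamma(1-\omega)\omega^{2d}=\frac{\omega^{2k+2}}{1-\omega},
$$

with equality at $u=0$. Hence every $u$ satisfies

$$
E(u)-E^*\ge\big(\omega^{2k(u)}-\omega^{2d}\big)\big(E(0)-E^*\big).
$$

Now let a random $u$ be an $\epsilon$-solution for $E$. Then $\Pr(k(u)=0)\le\epsilon$, and Jensen's inequality gives $\omega^{2\mathbb Ek(u)}\le2\epsilon$. Also $\omega^{-1/2}=\omega^{1/2}+\gamma^{-1/2}\le1+\gamma^{-1/2}$. Since $\epsilon\le1/4$,

$$
\mathbb Ek(u)\ge\max\Big\{\frac34,\ \frac{\log(1/\epsilon)}{8\log(1+\gamma^{-1/2})}\Big\}\ge\frac{\Psi(\gamma)}{10}. \tag{17}
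$$

**The regularizer.** In each instance below, every component of every client $m'$ contains the term

$$
\sum_{b'\in\mathcal B_{m'}}\frac{L_{m',b'}}{2\kappa_{b'}}\|x_{b'}\|^2 .
$$

These terms contribute $\frac12\sum_{b'}\mu_{b'}\|x_{b'}\|^2$ to $F$, so Assumption 1 holds. Their gradients reveal no new coordinate. Since $\kappa_{b'}\ge2$, they use at most half of each smoothness constant. All further terms involve block $b$ only.

**Part (a).** Let $x_b=(u^{(1)},\dots,u^{(n_m)})$, and add $n_m\mu_bC(u^{(i)})$ to $\phi_{m,i}$, with $\gamma=\hat\kappa_{m,b}/8$. The added component is $\mathcal L_{m,b}/2$-smooth. The mean of the added components has smoothness constant $\mathcal L_{m,b}/(2n_m)\le L_{m,b}/2$. So Assumption 2 holds.

The part of $F$ in block $b$ is $\mu_b\sum_iE(u^{(i)})$. A uniformly chosen chain of the output is therefore an $\epsilon$-solution for $E$.

The largest coordinate of chain $i$ known to any party can increase only through a call to $\nabla_b\phi_{m,i}$, and then by at most one. By (17) and (4), the expected number of calls is at least

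$$
n_m\Psi(\gamma)/10\ge n_m\Psi(\hat\kappa_{m,b})/40 .
$$

**Parts (b) and (c).** Split $\mathcal M_b$ into two nonempty sets $A$ and $A'$. Let $\kappa_A$ and $\kappa_{A'}$ be the sums of $\kappa_{m',b}$ over these sets, and put $\gamma=\min\{\kappa_A,\kappa_{A'}\}/4$.

To each component of a client $m'\in A$, add the sum of the even links multiplied by $\mu_b\kappa_{m',b}/\kappa_A$. Treat $A'$ in the same way with the odd links. Each added term is $L_{m',b}/2$-smooth, so Assumption 2 holds. The part of $F$ in block $b$ is $\mu_bE(x_b)$.

Let $r$ be the largest coordinate of block $b$ known to the server, initially $0$. We claim that the largest coordinate known to a client is at most $r$, or else it equals $r+1$ and that client holds link $r$.

A call at a point $u$ reveals at most coordinate $k(u)+1$, and reveals it only if the client holds link $k(u)$. No client holds two consecutive links. So calls preserve the claim. A round raises $r$ by at most one. If it does, all clients then know at most the new $r$, and the broadcast reveals nothing beyond $r$. So rounds preserve the claim too.

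It follows that $r$ is at most the number of rounds. Moreover, $r$ passes from an even value to an odd one only through an upload from $A$. Hence $r$ is at most twice the number of uploads from $A$. The output satisfies $k(\hat x_b)\le r$, so (17) gives $\mathbb Er\ge\Psi(\gamma)/10$.

For (b), take $A=\{m\}$, so that $\gamma=\kappa_{m,b}/4$. By (4), the expected number of uploads is at least $\Psi(\gamma)/20\ge\Psi(\kappa_{m,b})/40$.

For (c), add clients to $A$ until $\kappa_A\ge\kappa_b/4$. No client contributes more than $\kappa_b/2$, so $\kappa_A\le3\kappa_b/4$ and $\gamma\ge\kappa_b/16$. By (4), the expected number of rounds is at least $\Psi(\kappa_b)/40$. ∎
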